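\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bi}{\leftrightarrow}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mbar}{\overline{M}}
\newcommand{\mlt}{\mathrm{mlt}_0}
\newcommand{\mat}{\mathrm{mat}_0}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\AER}{\forall\exists\mathbb{R}}

\title{The Attainment Threshold of a Path Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample size from which the likelihood function of a Gaussian structural equation model is almost surely bounded can be read off the model's path diagram. We address the open question of when the maximum is almost surely attained. There is a single obstruction at large sample sizes, namely a ridge of the closure of the model that is missing from the model itself. If an acyclic diagram has no such ridge, then the maximum likelihood estimate exists almost surely as soon as the likelihood is bounded. If a diagram has one, then the worst-case probability of nonexistence under the model stays bounded away from zero as the sample grows. Our main result is that deciding whether the obstruction is present is complete for the universal--existential theory of the reals. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, neither case has an efficiently verifiable graphical characterization. The problem is still coNP-hard for bow-free acyclic diagrams, whose parameters are generically identifiable. We also give an identified simultaneous equations system whose full information maximum likelihood estimator fails to exist with positive probability at every sample size.
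\end{abstract}

\section{Introduction}\label{sec:intro}

A linear structural equation model for a random vector $X=(X_1,\dots,X_p)$ is specified by equations
\begin{equation}
X_j=\sum_{i\ne j}\lambda_{ij}X_i+\epsilon_j,\qquad j=1,\dots,p.
\end{equation}
Collect the coefficients in a matrix $\Lambda=(\lambda_{ij})$ with zero diagonal. If $I-\Lambda$ is invertible and the errors are centered and jointly normal with covariance matrix $\Omega=(\omega_{ij})$, then $X$ is normal with covariance matrix
\begin{equation}\label{eq:cov}
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\end{equation}
We work with mean zero. An unknown mean raises every sample size below by one.

These models go back to \citet{wright} and include the simultaneous equations systems of econometrics \citep{krl}. They are usually fitted by numerical maximization of the likelihood, and failures to converge are a familiar difficulty; see \citet[Section~1.3]{der} and \citet[Section~4.1]{vom}. This paper asks for which models there is a maximizer to converge to.

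\subsection*{Background}

The zeros of $\Lambda$ and $\Omega$ are recorded in a \emph{path diagram}. This is a mixed graph $\G=(V,D,B)$ with $p$ nodes, a set $D$ of directed edges $i\to j$ and a set $B$ of bidirected edges $i\bi j$. The parameter space $\Theta$ consists of the pairs $(\Lambda,\Omega)$ such that $I-\Lambda$ is invertible, $\Omega$ is positive definite, and the off-diagonal entries of the two matrices are supported on $D$ and $B$, respectively. We write $M$ for the image of $\Theta$ under~\eqref{eq:cov}, and $\Mbar$ for its closure within the positive definite cone. The graph is \emph{acyclic} if it has no directed cycle, a \emph{digraph} if $B=\emptyset$, and \emph{bow-free} if it never contains both $i\to j$ and $i\bi j$. The parents of node $j$ form the set $\pa(j)$, and $\Pa(C)$ denotes a set of nodes $C$ together with all their parents. Conditional covariances are written as $\sigma_{ij\cdot H}$. Matrices carry the trace inner product and its norm.

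We use standard properties of semialgebraic sets, including semialgebraic choice, generic smoothness and curve selection \citep{bcr}. In particular, such a set is either null or has an interior point. The complexity class $\AER$ consists of the problems that reduce in polynomial time to deciding a sentence $\forall x\in\R^k\,\exists y\in\R^m:\psi(x,y)$, where $\psi$ is a Boolean combination of polynomial inequalities with integer coefficients \citep{ss}. It contains NP, coNP and the class $\Pi_2^p$ of the polynomial hierarchy.

\subsection*{Attainment threshold}

Let $X^{(1)},\dots,X^{(n)}$ be an independent sample from a regular centered normal distribution, and let $S_n=\frac1n\sum_s X^{(s)}(X^{(s)})^T$. Up to constants, the log-likelihood function is $\ell(\cdot\,|\,S_n)$, where
\[
\ell(\Sigma\,|\,S)=-\log\det\Sigma-\langle\Sigma^{-1},S\rangle.
\]
The \emph{maximum likelihood threshold} $\mlt(\G)$ is the least $N$ such that this function is almost surely (a.s.) bounded above on $M$ for all $n\ge N$. It is known for every graph.

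\begin{theorem}[\citealp{dfkp}]\label{thm:dfkp}
Let $C_1,\dots,C_l$ be the connected components of $(V,\emptyset,B)$. Then $\mlt(\G)=\max_j|\Pa(C_j)|$. For smaller sample sizes the likelihood function is a.s.\ unbounded.
\end{theorem}

The \emph{maximum likelihood estimate} (MLE) \emph{exists} if $\ell(\cdot\,|\,S_n)$ has a maximizer in $M$. Define the \emph{attainment threshold}
\[
\mat(\G)=\inf\{N:\text{the MLE exists a.s.\ for all }n\ge N\}\in\mathbb{N}\cup\{\infty\}.
\]
Clearly, $\mat(\G)\ge\mlt(\G)$. For acyclic digraphs the two thresholds agree. \citet{dfkp} observe that $M$ need not be closed, anticipate that the thresholds can differ, and pose the problem of determining when the maximum is a.s.\ achieved.

The following notion is the key to this problem. A smooth submanifold $Z\subseteq\Mbar$ is a \emph{ridge} at $\Sigma_0\in Z$ if there is a smooth function $g$ on a neighborhood $U$ of $\Sigma_0$ such that
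\begin{equation}\label{eq:ridge}
g=0\ \text{ on } Z\cap U,\qquad g\ge\dist(\cdot,Z)\ \text{ on } \Mbar\cap U.
\end{equation}
The ridge is \emph{missing} if $Z\cap M=\emptyset$. Typical ridges are the boundary of a half-space and the tip of the cusp $x^2=y^3$. We call a vector \emph{tangent} to $\Mbar$ at $\Sigma_0$ if it is a limit of quotients $(\Sigma_k-\Sigma_0)/t_k$ with $\Sigma_k\in\Mbar$ and $t_k\downarrow0$. Four elementary facts will be used repeatedly.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Being a ridge is invariant under smooth changes of coordinates. It can be checked within any submanifold that contains $\Mbar$ near $\Sigma_0$.
\item[(b)] Given a ridge and finitely many continuous functions, we may move $\Sigma_0$ and shrink $Z$ so that each function vanishes everywhere or nowhere on $Z$.
\item[(c)] If $Z$ is a ridge at $\Sigma_0$ and both $v$ and $-v$ are tangent to $\Mbar$ at $\Sigma_0$, then $v$ is tangent to $Z$.
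\item[(d)] If $\Mbar$ is a manifold, then there is no missing ridge.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Locally, a diffeomorphism changes distances by a bounded factor, which can be absorbed in $g$. Smooth functions extend locally from submanifolds.

(b) Condition~\eqref{eq:ridge} makes $Z$ a ridge at all points of $Z\cap U$. Choose one at which the fewest functions vanish, and pass to a small neighborhood of it.

(c) By~\eqref{eq:ridge}, both $dg(v)$ and $-dg(v)$ are at least the distance from $v$ to the tangent space of $Z$.

(d) By (c), a ridge contains an open subset of $\Mbar$. It therefore meets $M$.
\end{proof}

\subsection*{Main results}

Our first theorem characterizes the graphs with finite attainment threshold. Let
\[
b(\G)=\max_{v\in V}\Big|\bigcup_{j:\,v\in\Pa(C_j)}\Pa(C_j)\Big|\;\le\;p.
\]

\begin{theorem}\label{thm:ridge}
Let $\G$ be a mixed graph.
\begin{enumerate}
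\item[(a)] If there is no missing ridge, then $\mat(\G)\le b(\G)$. If $\G$ is also acyclic, then $\mat(\G)=\mlt(\G)$.
\item[(b)] If there is a missing ridge, then $\mat(\G)=\infty$. In fact,
\[
\inf_{n\ge p}\ \sup_{\Sigma\in M}\ P_\Sigma(\text{the MLE does not exist})>0.
\]
If $\G$ is acyclic, then the infimum may be taken over all $n\ge1$.
\end{enumerate}
\end{theorem}

\begin{example}
The graph with edges $1\to2$, $2\to3$ and $2\bi3$ is the example of a nonclosed model in \citet{dfkp}. Here $\Mbar$ is the whole positive definite cone, so $\mat(\G)=\mlt(\G)=3$.

Now take the edges $4\to i$ and $4\bi i$ for $i=1,2,3$. By~\eqref{eq:gram} below, $\Sigma\in M$ if and only if there is an $x\in\R^3$ with $-\sigma_{ij\cdot4}=x_ix_j$ for all $i<j\le3$. The resulting inequality $\sigma_{12\cdot4}\sigma_{13\cdot4}\sigma_{23\cdot4}\le0$ appears in \citet[Proposition~6]{vom}. In the region where $\sigma_{13\cdot4}\sigma_{23\cdot4}>0$, the model is given by the strict inequality $\sigma_{12\cdot4}<0$. Its boundary is a missing ridge, and $\mat(\G)=\infty$.
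\end{example}

One would like to translate Theorem~\ref{thm:ridge} into a condition on the graph, in the spirit of Theorem~\ref{thm:dfkp}. Our main result determines how complicated such a condition has to be.

\begin{theorem}\label{thm:main}
Deciding whether a mixed graph $\G$ has $\mat(\G)<\infty$ is $\AER$-complete. It remains so for acyclic graphs in which each node has at most four parents and no directed path has more than one edge.
\end{theorem}

Thus, while $\mlt(\G)$ is computable in linear time, deciding whether $\mat(\G)=\mlt(\G)$ is $\Pi_2^p$-hard. Unless $\mathrm{NP}=\mathrm{coNP}$, neither answer can always be certified by a system of paths, a forbidden configuration, or any other object that can be verified in polynomial time.

The graphs that prove Theorem~\ref{thm:main} have nonidentifiable parameters, but identifiability does not remove the difficulty. Bow-free acyclic graphs are generically identifiable \citep{bp}, and they form the class for which \citet{der} developed their fitting algorithm.

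\begin{theorem}\label{thm:bap}
Deciding whether a bow-free acyclic graph $\G$ has $\mat(\G)<\infty$ is coNP-hard.
\end{theorem}

\begin{remark}
Nonattainment on a set of positive measure is known from low-rank approximation of real tensors \citep{dsl}, whereas complex best approximations exist almost always \citep{qml}. Ridges are a variant of the active manifolds of variational analysis, and Lemma~\ref{lem:necessary} below is in the spirit of the generic results of \citet{dil}. \citet{az} proved that testing attainment in a single polynomial program is NP-hard. Our problem differs in that the input is only a graph and the data are generic, so a reduction cannot prescribe any numerical coefficient.
\end{remark}

\subsection*{Outline}

Section~\ref{sec:ridges} proves Theorem~\ref{thm:ridge}. The two halves of Theorem~\ref{thm:main} are established in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Theorem~\ref{thm:bap} in Section~\ref{sec:bap}. Section~\ref{sec:classical} applies the ridge criterion to globally identifiable models, feedback loops and simultaneous equations.

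\section{Missing ridges}\label{sec:ridges}

In this section we use the coordinates $K=\Sigma^{-1}$, keep the names $M$ and $\Mbar$, and write $\ell(K\,|\,S)=\log\det K-\langle K,S\rangle$. For positive definite $S$, this function has compact upper level sets and thus a maximizer in $\Mbar$. Let $F$ be the set of positive definite $S$ for which no maximizer lies in $M$. Since $\Mbar$ is a cone, the maximizers are the matrices with $\langle K,S\rangle=p$ that maximize the scale-invariant function
\begin{equation}\label{eq:phi}
\varphi(K\,|\,S)=\det(K)/\langle K,S\rangle^p.
\end{equation}
Hence, they depend semialgebraically on $S$, and $F$ is semialgebraic. Two lemmas relate $F$ to ridges.

\begin{lemma}\label{lem:necessary}
If $F$ is not null, then there is a missing ridge.
\end{lemma}

\begin{proof}
Choose a maximizer $\hat K(S)\in\Mbar$ semialgebraically. On a suitable open subset of $F$, the map $\hat K$ is smooth, has constant rank, and has as its image a submanifold $Z\subseteq\Mbar\setminus M$. Optimality along $Z$ implies that $S-\hat K(S)^{-1}$ is normal to $Z$ at $\hat K(S)$. Therefore,
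\[
S\mapsto\big(\hat K(S),\,S-\hat K(S)^{-1}\big)
\]
maps into the normal bundle of $Z$. It has the smooth left inverse $(K,N)\mapsto K^{-1}+N$. As an immersion between manifolds of equal dimension, it is open. After shrinking $Z$, we thus find $\rho>0$ and a smooth map $K\mapsto S(K)$ on $Z$ with the following property. Whenever $N$ is normal to $Z$ at $K$ and $|N|\le\rho$, the matrix $K$ maximizes $\ell(\cdot\,|\,S(K)+N)$ over $\Mbar$.

For $K'$ near a fixed point of $Z$, let $K$ be the nearest point in $Z$ and put
\[
g(K')=\rho^{-1}\big[\ell(K\,|\,S(K))-\ell(K'\,|\,S(K))\big].
\]
This function is smooth and vanishes on $Z$. If $K'\in\Mbar\setminus Z$, then the choice $N=-\rho(K'-K)/|K'-K|$ gives
\[
0\le\ell(K\,|\,S(K)+N)-\ell(K'\,|\,S(K)+N)=\rho\,g(K')-\rho\,|K'-K|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sufficient}
If there is a missing ridge at $K_0$, then there are $\varepsilon_0>0$ and an open ball of symmetric matrices $\Delta$ such that $K_0^{-1}+\varepsilon\Delta\in F$ for all $\Delta$ in the ball and all $0<\varepsilon<\varepsilon_0$.
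\end{lemma}

\begin{proof}
Let $Z$ and $g$ be as in~\eqref{eq:ridge}, and let $\Gamma=\nabla g(K_0)$. Consider $S=K_0^{-1}+\varepsilon\Delta$ with $|\Delta-\Gamma|<\eta\le1$, and let $K'=K_0+H$ be any maximizer in $\Mbar$. Since $K_0$ is the unique maximizer for $\varepsilon=0$, we have $H\to0$ uniformly as $\varepsilon\to0$. There are constants $c,C>0$, independent of $\varepsilon$ and $\eta$, such that
\[
0\le\ell(K'\,|\,S)-\ell(K_0\,|\,S)\le-\varepsilon\langle\Delta,H\rangle-c|H|^2,
\qquad
0\le g(K')\le\langle\Gamma,H\rangle+C|H|^2.
\]
Together these give $(c-C\varepsilon)|H|\le\varepsilon\eta$, so $H=O(\varepsilon\eta)$. The point $K\in Z$ nearest to $K'$ satisfies $|K-K_0|\le2|H|$. Hence, $S-K^{-1}=\varepsilon(\Gamma+O(\eta))$. With $N=K'-K$, condition~\eqref{eq:ridge} yields
\[
|N|\le g(K')-g(K)=\langle\Gamma,N\rangle+O(\varepsilon)|N|.
\]
By concavity of $\ell$,
\[
0\le\ell(K'\,|\,S)-\ell(K\,|\,S)\le-\langle S-K^{-1},N\rangle\le-\varepsilon\big(1-O(\eta)-O(\varepsilon)\big)|N|.
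\]
For small $\eta$ and $\varepsilon$ this forces $N=0$. Every maximizer then lies in $Z$, which is disjoint from $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
(a) By Lemma~\ref{lem:necessary}, $F$ is null. The matrix $K=(I-\Lambda)\Omega^{-1}(I-\Lambda)^T$ has $K_{uv}=0$ unless $u$ and $v$ lie in a common set $\Pa(C_j)$. Existence of the MLE thus depends only on the vector $\pi(S)$ of the corresponding entries of $S$. If $\pi(F)$ had an interior point, then so would $F$. Hence, $\pi(F)$ is null. The image of the positive definite cone under $\pi$ is open and convex, so its boundary is null as well. As $\pi(S_n)$ lies in the closure of this image, it suffices to show that $\pi(S_n)$ has a density when $n\ge b(\G)$.

To see this, reveal the columns of the $n\times p$ data matrix one at a time. Each column contributes to $\pi(S_n)$ its squared norm and its inner products with at most $n-1$ earlier columns. These earlier columns are a.s.\ linearly independent, so the new entries have a conditional joint density.

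(b) Let $\Sigma_0=K_0^{-1}$ be as in Lemma~\ref{lem:sufficient}. Since $F$ has interior points, $P_{\Sigma_0}(S_n\in F)>0$ for all $n\ge p$. Under $\Sigma_0$, the matrix $\sqrt n(S_n-\Sigma_0)$ has a nondegenerate normal limit. Taking $\varepsilon=n^{-1/2}$ in the lemma shows that $\liminf_nP_{\Sigma_0}(S_n\in F)>0$. For fixed $n$, the probability is continuous in $\Sigma$, and $\Sigma_0$ is a limit of covariance matrices in the model. This proves the displayed claim.

It remains to treat acyclic graphs, for which $\det(I-\Lambda)=1$. The log-likelihood function is then a sum of $l$ terms. The $j$-th term involves only the block $\Omega_{C_j,C_j}$, the columns of $\Lambda$ indexed by $C_j$, and the principal submatrix of $S_n$ indexed by $\Pa(C_j)$. The MLE exists if and only if each term has a maximizer. For $n\ge\mlt(\G)$, each of these submatrices has a Wishart density that is positive on its positive definite cone. Whether the MLE exists a.s.\ is therefore the same for all $n\ge\mlt(\G)$. Smaller $n$ are covered by Theorem~\ref{thm:dfkp}.
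\end{proof}

\section{Upper bound on the complexity}\label{sec:upper}

Finiteness of $\mat(\G)$ means that for almost all $S$ some parameter is at least as good as all others. This statement has three quantifiers, one of them generic. We show that two ordinary quantifiers suffice.

\begin{theorem}\label{thm:upper}
Deciding whether $\mat(\G)<\infty$ is in $\AER$.
\end{theorem}

Say that a statement about $T_1,\dots,T_m$ holds \emph{eventually} if it holds whenever $T_1$ is large enough, $T_2$ is large enough given $T_1$, and so on. The next lemma is a standard consequence of quantifier elimination.

\begin{lemma}\label{lem:large}
Let $\Phi(T_1,\dots,T_m)$ be a formula over the reals with two quantifier blocks. Then $\Phi$ is eventually true or eventually false, according to its truth value at $T_i=2^{2^{iN}}$. Here, $N$ is a fixed polynomial in the length of $\Phi$.
\end{lemma}

\begin{proof}
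By \citet[Theorem~14.16]{bpr}, $\Phi$ is equivalent to a Boolean combination of sign conditions on integer polynomials of degree at most $d$ whose coefficients have absolute sum at most $2^d$, where $\log d$ is polynomial in the length of $\Phi$. Take $2^N\ge d+2$. Order monomials lexicographically, with $T_m$ most significant. At the stated point, the leading monomial of each polynomial exceeds every other one by a factor of at least $T_1>2^d$. The polynomial thus has the sign of its leading coefficient, which is also its eventual sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have to decide whether $F$ is null. Following an idea of \citet{koiran}, we test several generic translates of each matrix $S$. Let $q=p(p+1)/2$. Let $\Delta_0,\dots,\Delta_q$ be symmetric matrices whose $q(q+1)$ free entries are $1/T_2,\dots,1/T_{m-1}$. The compact sets $\mathcal S=\{T_1^{-1}I+UU^T:U\in\R^{p\times p},\,|U|\le T_1\}$ exhaust the positive definite cone as $T_1\to\infty$.

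Represent $\theta\in\Theta$ by the list of $\Lambda$, $\Omega$, $(I-\Lambda)^{-1}$, $\Omega^{-1}$, $K$ and the Cholesky factor of $K$. Then $\{\theta\in\Theta:|\theta|\le T_m\}$ is compact. Membership in $\Theta$ and comparisons of the values~\eqref{eq:phi}, with denominators cleared, are quantifier-free conditions of polynomial length. Let $\Phi$ be the formula
\begin{multline*}
\forall S\in\mathcal S\ \ \forall\theta_0,\dots,\theta_q\in\Theta\ \ \exists\theta\in\Theta:\\
|\theta|\le T_m\ \text{ and }\ \bigvee_{j=0}^q\ \varphi(\theta\,|\,S+\Delta_j)\ge\varphi(\theta_j\,|\,S+\Delta_j).
\end{multline*}
Eventually, all $S+\Delta_j$ are positive definite. By compactness, $\Phi$ then says that for each $S\in\mathcal S$ at least one of the matrices $S+\Delta_j$ has a maximizer of norm at most $T_m$.

If $F$ has an interior point, then $\Phi$ is eventually false. Suppose instead that $F$ is null. Then a maximizer $\theta(S)$ can be chosen continuously outside a relatively closed semialgebraic set $F'$ of dimension less than $q$. The tuples $(\Delta_0,\dots,\Delta_q)$ for which some $S$ has all $S+\Delta_j\in F'$ form a set of dimension at most
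\[
q+(q+1)(q-1)<q(q+1).
\]
They lie in the zero set of a nonzero polynomial, which our tuple eventually avoids. Each $S\in\mathcal S$ then has a neighborhood on which some $\theta(S+\Delta_j)$ is defined and bounded. As $\mathcal S$ is compact, $\Phi$ holds for all large $T_m$. So $\Phi$ is eventually true.

The numbers in Lemma~\ref{lem:large} are defined by polynomially many squarings. Adding them and their reciprocals to the universal block gives a $\forall\exists$-sentence that is true if and only if $F$ is null.
\end{proof}

\section{Lower bound from quadratic systems}\label{sec:lower}

The following result completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Deciding whether $\mat(\G)<\infty$ is $\AER$-hard for acyclic graphs in which each node has at most four parents and no directed path has more than one edge.
\end{theorem}

Membership of $\Sigma$ in $M$ amounts to solvability of quadratic equations in $\Lambda$. The difficulty is that the coefficients of these equations are generic. We overcome it with one common parent, which allows a solution to rescale the equations so that selected coefficients come arbitrarily close to prescribed values.

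A \emph{layered system} has unknowns that take nonzero real values. They are partitioned into \emph{layers}, and each is declared either \emph{calibrated} or \emph{free}. Every equation has the form
\[
m_1+\dots+m_k=-1,\qquad k\le3,
\]
where each $m_i$ is a product of two, possibly equal, unknowns from one layer, and $m_1,\dots,m_k$ use different layers. A \emph{perturbation} $d$ assigns a real number $d_e$ to each equation $e$ and a real number $d_o$ to each occurrence $o$ of an unknown. A square counts as two occurrences. For $\tau\ge0$, the system $\mathcal E(\tau,d)$ arises by replacing
\begin{itemize}
\item the right-hand side of equation $e$ by $-(1+\tau d_e)$,
\item each occurrence $o$ of a calibrated unknown $z$ by $(1+\tau d_o)z$,
\item each occurrence $o$ of a free unknown $z$ by $d_oz$.
\end{itemize}
Let $Q$ be the set of all $d$ such that $\mathcal E(\tau,d)$ is solvable for some $\tau>0$. Call $d$ \emph{nondegenerate} if every unknown has an occurrence with $d_o>0$. The first of two lemmas realizes $Q$ by a path diagram, and the second encodes a sentence in $Q$.

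\begin{lemma}\label{lem:graph}
From a layered system one can construct in polynomial time a graph as in Theorem~\ref{thm:lower} with the following property. There are a manifold $\A\supseteq\Mbar$ and a surjective submersion $\Sigma\mapsto d(\Sigma)$ from a dense open subset of $\A$ to the space of perturbations such that $d(\Sigma)\in Q$ implies $\Sigma\in M$. The converse holds when $d(\Sigma)$ is nondegenerate.
\end{lemma}

\begin{proof}
The graph has one source node for each layer and a further source $0$. Its other nodes form a set $W$, consisting of
\begin{itemize}
\item a node $h$, whose only parent is $0$;
\item a node $a_z$ for each unknown $z$, whose parents are the layer of $z$ and, if $z$ is calibrated, $0$;
\item two nodes $u_e,v_e$ for each equation $e$, whose parents are $0$ and the layers used in $e$.
\end{itemize}
Let $E$ be the following set of pairs in $W$. It contains $hv$ for each $v\ne h$ with parent $0$, and $u_ev_e$ for each equation $e$. For each product $zz'$ in $e$ it contains $a_zu_e$ and $a_{z'}v_e$. The pairs that do not involve $h$ thus correspond to the coordinates of a perturbation. We add $i\bi v$ for every edge $i\to v$, and $u\bi v$ for every pair in $W$ that is not in $E$.

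Let $\A$ be the set of positive definite matrices for which the sources are uncorrelated and $\sigma_{iv}=0$ whenever the source $i$ is not a parent of $v\in W$. This linear section of the cone contains $\Mbar$. For $\Sigma\in\A$, let $R_v$ be the residual of $X_v$ after regression on the sources, and put $c_{uv}=-\Cov(R_u,R_v)$. The residual covariance matrix is an arbitrary positive definite matrix, so $\Sigma\mapsto(c_{uv})_{uv\in E}$ is a submersion onto $\R^E$. As $\Lambda$ varies, the error terms range over
\[
\epsilon_v=R_v+\sum_{i\in\pa(v)}x_{vi}X_i/\sqrt{\sigma_{ii}},\qquad x_{vi}\in\R.
\]
They are uncorrelated with the sources outside $\pa(v)$. Hence, $\Sigma\in M$ if and only if the equations
\begin{equation}\label{eq:gram}
\sum_{i\in\pa(u)\cap\pa(v)}x_{ui}x_{vi}=c_{uv},\qquad uv\in E,
\end{equation}
have a real solution.

Restrict to the dense open set on which $c_{hv}\ne0$ for all $hv\in E$. The equations for these pairs say that $t=x_{h0}\neq0$ and $x_{v0}=c_{hv}/t$. Put $\tau=t^2$. For $i\ne0$, put $\xi_{vi}=x_{vi}/x_{v0}$ if $0\in\pa(v)$, and $\xi_{vi}=x_{vi}/t$ otherwise. If both $u,v\ne h$ have parent $0$, then~\eqref{eq:gram} becomes
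\[
\sum_{i\neq 0}\xi_{ui}\xi_{vi}=-(1+\tau d_{uv}),\qquad d_{uv}:=-\frac{c_{uv}}{c_{hu}c_{hv}},
\]
with the sum over the common parents other than $0$. If $u=a_z$ for a free unknown $z$ in layer $i$, it becomes
\[
\xi_{ui}\xi_{vi}=-d_{uv},\qquad d_{uv}:=-c_{uv}/c_{hv}.
\]
These formulas define a surjective submersion $d(\Sigma)$.

Now substitute $\xi_{a_zi}=-1/z$. The equation for an occurrence $o$ of $z$ says that the matching coordinate of $\xi_{u_e}$ or $\xi_{v_e}$ equals $(1+\tau d_o)z$ or $d_oz$, according to the type of $z$. The equations for the pairs $u_ev_e$ then form the system $\mathcal E(\tau,d)$. Thus $d(\Sigma)\in Q$ if and only if~\eqref{eq:gram} has a solution with all $\xi_{a_zi}\ne0$. When $d(\Sigma)$ is nondegenerate, every solution has this property.
\end{proof}

By \citet[Corollary~1.3]{ss}, it is $\AER$-hard to decide $\forall\exists$-sentences whose variables range over $[-1,1]$ and whose matrix is built from weak inequalities by conjunction and disjunction. Write each inequality as an equation with a bounded slack variable, and combine the equations by sums of squares and products. After rescaling, we see that it is $\AER$-hard to decide
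\begin{equation}\label{eq:sentence}
\forall x\in[0,1]^k\ \exists y\in[0,1]^m:\ P(x,y)=0,
\end{equation}
where the polynomial $P$ is given by a circuit with the constant $1$ and the operations $+,-,\times$.

\begin{lemma}\label{lem:system}
From~\eqref{eq:sentence} one can construct in polynomial time a layered system with the following properties.
\begin{enumerate}
\item[(a)] If the sentence is true, then $Q$ is dense.
\item[(b)] If it is false, then there are an open set $U$ of nondegenerate perturbations and a coordinate $\alpha$, vanishing somewhere in $U$, such that $Q\cap U=\{d\in U:\alpha>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A gap.} If~\eqref{eq:sentence} is false, then by compactness the formula obtained on replacing $P=0$ by $TP^2\le1$ is eventually false. Here the gates of the circuit are treated as existential variables. Take $T=2^{2^N}$ from Lemma~\ref{lem:large}. For $x\in\R^k$ and $y=(y_0,\dots,y_m)$ define
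\[
f(x,y)=2y_0-1-T\,P\Big(\frac{x_1^2}{1+x_1^2},\dots,\frac{x_k^2}{1+x_k^2},y_1,\dots,y_m\Big)^2.
\]
If the sentence is true, then each $f(x,\cdot)$ takes both signs on $(0,1)^{m+1}$. If it is false, then there is an $x^0$ with positive entries such that $f(x^0,\cdot)<0$ on $[0,1]^{m+1}$.

Represent each gate value as a difference of two positive numbers, and compute $T$ by repeated squaring. This gives $f=f_+-f_-$, where $f_\pm$ are computed from $1$, the $x_i^2$ and the $y_j$ by polynomially many additions, multiplications and divisions by $1+x_i^2$.

\emph{The system.} A \emph{register} is a product of two unknowns that form a layer of their own. For products $m,m',m''$, the notation $m+m'\doteq m''$ stands for the two equations
\[
m+m'+r=-1,\qquad m''+r=-1,
\]
with a new register $r$. Omitting $m'$ defines $m\doteq m''$. We assemble the system from the following parts. Each part uses new layers, and unknowns are calibrated unless stated otherwise. The outputs described are those at $\tau=0$.
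\begin{enumerate}
\item \emph{Unit.} With registers $r,r'$, impose $r=-1$, $r'=-1$ and $r+r'+z^2=-1$. Then $z^2=1$. We include this part twice. The first copy supplies the constant $1$ below. The second, the \emph{limiter}, is not used elsewhere.
\item \emph{Universal inputs.} For each $i$, take a layer $\{z,z'\}$ with $z$ free, and a register $x_i$. Impose $zz'\doteq1$ and $zz'\doteq x_i$. If $d_i'$ and $d_i''$ are assigned to the two occurrences of $z$, then $x_i=d_i''/d_i'$.
\item \emph{Existential inputs.} For each $j$, impose $z^2+z'^2\doteq1$ with $z,z'$ in different layers. The output $y_j=z^2$ ranges over $(0,1)$.
\item \emph{Sums.} To add $m$ and $m'$, impose $m\doteq r$, $m'\doteq r'$ and $r+r'\doteq r''$ with new registers. The output is $r''$.
\item \emph{Products and quotients.} With a layer $\{z_1,\dots,z_4\}$, impose $z_1z_3\doteq m$, $z_1z_4\doteq m'$ and $z_2z_3\doteq m''$. The output is $z_2z_4=m'm''/m$.
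\item \emph{Test.} Having computed $f_\pm$, impose $f_++z^2\doteq f_-$ with $z$ free. Let $\alpha$ and $\beta$ be the numbers assigned to the two occurrences of $z$. The test says that $\alpha\beta z^2=-f(x,y)$.
\end{enumerate}

\emph{Existence of solutions.} Suppose that all $d_i'\ne0$, that all $x_i=d_i''/d_i'\notin\{0,-1\}$, and that $\alpha\beta f(x,y)<0$ for some $y\in(0,1)^{m+1}$. Fix this $y$. At $\tau=0$ the equations can be solved one after another. Each is linear in one new product of unknowns, with a nonzero coefficient. The value it yields is nonzero, and it is positive when the product is a square. Such values are realized by nonzero unknowns; in part~5, the first three products can be prescribed independently. All of this persists for small $\tau>0$, so $d\in Q$. This proves (a).

\emph{The false case.} For small $\delta>0$, define $U$ by the conditions
\[
|d_i'-1|<\delta,\qquad|d_i''-x_i^0|<\delta,\qquad|\alpha|<1,\qquad\beta>0,
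\]
by $d_e>1$ for the third equation $e$ of the limiter, and by requiring all other coordinates to lie in $(\delta,2\delta)$. These perturbations are nondegenerate. By the preceding paragraph, those with $\alpha>0$ are in $Q$.

Conversely, consider any solution of $\mathcal E(\tau,d)$ with $d\in U$ and $\tau>0$. By the first two equations of the limiter, each register term in its third equation has the form
\[
-\frac{(1+\tau d_1)(1+\tau d_2)(1+\tau d_3)}{(1+\tau d_4)(1+\tau d_5)}\;\ge\;-4(1+2\tau\delta),\qquad d_1,\dots,d_5\in(\delta,2\delta).
\]
The square term is positive. Hence, $1+\tau<8(1+2\tau\delta)$, which gives $\tau<14$ for $\delta<1/32$. Outside the limiter, every factor $1+\tau d_o$ or $1+\tau d_e$ is therefore within $28\delta$ of $1$.

Let $\delta\to0$, with error terms uniform over $U$ and over all solutions. Parts~1--3 give $x_i=x_i^0+o(1)$ and $0<y_j<1+o(1)$. By induction along the circuit, every output is bounded and within $o(1)$ of its exact value at $(x^0,y)$, because all denominators are at least $1-o(1)$. The test now gives $\alpha\beta z^2=-f(x^0,y)+o(1)$, which is positive for small $\delta$. Thus $\alpha>0$, and (b) follows.
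\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:graph} to the system from Lemma~\ref{lem:system}. If~\eqref{eq:sentence} is true, then $M$ is dense in $\A$ because submersions are open maps. So $\Mbar=\A$, and there is no missing ridge by Lemma~\ref{lem:basic}(d). If~\eqref{eq:sentence} is false, then in an open subset of $\A$ the model is the half-space $\{\alpha>0\}$. Its boundary $\{\alpha=0\}$ is a missing ridge, with $g$ a multiple of $\alpha$. By Theorem~\ref{thm:ridge}, $\mat(\G)<\infty$ if and only if the sentence is true.
\end{proof}

\section{Bow-free graphs}\label{sec:bap}

The ridges in the previous section come from inequality constraints, which bow-free acyclic graphs do not impose \citep[Theorem~1]{vom}. We use cusps instead, in a family of graphs for which we can decide exactly whether a missing ridge is present.

Start from a bidirected graph, the \emph{base}, that contains $1\bi2\bi\cdots\bi6$ as an induced path. Let $u$ be a base node, and let $J$ and $H$ be disjoint sets of other base nodes. A \emph{probe} of type $(u,J,H)$ consists of three new nodes $a,b,w$ and the edges
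\[
u\to a\to b\to w,\qquad u\bi b,\qquad j\to w\quad(j\in H).
\]
In addition, $w$ has a bidirected edge to every other node of the final graph, except for $b$ and the nodes in $J\cup H$.

A \emph{tie} is a nonempty set of base edges $\{uj:j\in J\}$ with a common endpoint $u$. Given a collection of ties, attach to the base a probe of type $(u,J,\emptyset)$ for each tie, and one \emph{main probe} of type $(3,\{1,6\},\{2,4,5\})$. The resulting graph is acyclic and bow-free. Call a set of base edges \emph{linked} if it is the union of a family of ties whose intersection graph is connected.

\begin{theorem}\label{thm:ties}
The graph just constructed has a missing ridge if and only if there are disjoint linked sets $A\supseteq\{12,23\}$ and $A'\supseteq\{34,45,56\}$.
\end{theorem}

We first describe the model. Write $z_e=\sigma_{ij}$ for each base edge $e=ij$. To the probe of a tie, associate the vector $m(z)=(z_{uj})_{j\in J}$. To the main probe, associate $m(z)=(z_{12}z_{23},\,z_{34}z_{45}z_{56})$.

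\begin{lemma}\label{lem:probes}
There is a manifold $\A\supseteq\Mbar$ with a coordinate system that includes $z$ and, for each probe, $\lambda_{ua}$, $\lambda_{ab}$, two scalars $h,\gamma$ and a vector $r\in\R^J$. With $\kappa=\lambda_{ua}\lambda_{ab}$, a point of $\A$ lies in $M$ if and only if
\begin{equation}\label{eq:probe}
(r,h)\in\R\cdot\big(\kappa\,m(z),\gamma\big)\qquad\text{for every probe}.
\end{equation}
The values of $z$ and of all $r,h,\gamma$ can be prescribed arbitrarily. If $\gamma=0$, then $\kappa\ne0$.
\end{lemma}

\begin{proof}
Delete the nodes $w$, and call the remaining graph the core. In its model,
\[
\lambda_{ua}=\sigma_{ua}/\sigma_{uu},\qquad\lambda_{ab}=\sigma_{ab\cdot u}/\sigma_{aa\cdot u},\qquad\Omega=(I-\Lambda)^T\Sigma(I-\Lambda).
\]
These functions are smooth on the whole positive definite cone. The core model is thus a closed submanifold, with its parameters as coordinates. Let $\A$ consist of the positive definite matrices whose core block is in this model. In each probe, replace the coordinates $\omega_{bb}$, $\sigma_{bw}$ and $(\sigma_{jw})_{j\in J}$ by
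\[
\gamma=\Cov(\epsilon_b,X_b)=\omega_{bb}+\kappa\,\omega_{ub},\qquad h=\Cov(\epsilon_b,X_w),\qquad r=(\sigma_{jw\cdot H})_{j\in J}.
\]
Since $\omega_{bb}>0$, the numbers $\gamma$ and $\kappa$ cannot both vanish. Any values of $z,r,h,\gamma$ are obtained by taking $\omega_{ub}=1$, large error variances in the core, $\kappa=\gamma-\omega_{bb}$, and large variances $\sigma_{ww}$.

A point of $\A$ is in $M$ if and only if each $\epsilon_w$ can be made uncorrelated with $\epsilon_b$ and with $X_j$, $j\in J\cup H$. The conditions for $j\in H$ determine the coefficients $\lambda_{jw}$. As $\epsilon_a$ and $\epsilon_b$ are uncorrelated with the variables in $J\cup H$, the remaining conditions are
\[
r=\lambda_{bw}\,\kappa\,(\sigma_{ju\cdot H})_{j\in J},\qquad h=\lambda_{bw}\,\gamma.
\]
For a tie, this is~\eqref{eq:probe}. For the main probe,
\[
\sigma_{13\cdot245}=-\frac{z_{12}z_{23}}{\sigma_{22}},\qquad\sigma_{63\cdot245}=\frac{z_{34}z_{45}z_{56}}{\sigma_{44}\sigma_{55}-z_{45}^2},
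\]
and we absorb the sign and the positive denominators in the two coordinates of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
\emph{Local form.} Consider a point of $\A$ at which no probe has both $r=0$ and $\gamma=0$. Call a probe \emph{active} if $\gamma=0$ at this point. In each active probe choose a \emph{pivot} $*\in J$ with $r_*\ne0$, and use $\rho_j=r_j/r_*$ as a coordinate in place of $r_j$ for $j\ne*$. Near the point, \eqref{eq:probe} reads
\begin{align*}
r&=h\kappa m/\gamma&&\text{for inactive probes},\\
\gamma&=h\kappa m_*/r_*,\quad m_*\ne0,\quad\rho_j=m_j/m_*&&\text{for active probes}.
\end{align*}
The equations for $r$ and $\gamma$ define a submanifold. Within it, $M$ is locally the product of a Euclidean space and
\[
Y=\{(z,\rho):\ m_*(z)\ne0\text{ and }\rho_j=m_j(z)/m_*(z)\text{ in all active probes}\}.
\]

\emph{Sufficiency.} Take $z=0$ and all $h=0$. For the main probe and the ties in the two families that make up $A$ and $A'$, take $\gamma=0$ and $r=(1,\dots,1)$. For the other probes, take $\gamma=1$ and $r=0$. This point lies in the submanifold. Put $x=z_{12}$ and $y=z_{34}$. Because $A$ and $A'$ are linked, nearby points of $Y$ satisfy
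\[
z_e=u_ex\quad(e\in A),\qquad z_e=u_ey\quad(e\in A'),\qquad x^2=vy^3,\qquad y\ne0.
\]
Here the $u_e$ and $v$ are Laurent monomials in $\rho$, with values near $1$. Conversely, each $\rho_j$ is a Laurent monomial in the $u_e$ and $v$. As $A$ and $A'$ are disjoint, there are no further constraints apart from $u_{12}=u_{34}=1$. So $Y$ is locally an embedded copy of the product of $\{x^2=vy^3,\,y\ne0\}$ and a Euclidean space. On this set $|x|\le y$. Hence, $\{x=y=0\}$ is a missing ridge, with $g=2y$.

\emph{Necessity.} Let $Z$ be a missing ridge at $\Sigma_0$. Call one of the coordinates $z_e,r_j,\rho_j,\gamma$ \emph{small} if it is zero at $\Sigma_0$. By Lemma~\ref{lem:basic}(b), we may assume that the small coordinates vanish on $Z$. Lemma~\ref{lem:basic}(c) then shows:
\begin{equation}\label{eq:twosided}
\text{if $\pm v$ are both tangent to $\Mbar$ at $\Sigma_0$, then $v$ is zero in all small coordinates.}
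\end{equation}

Suppose that a probe has $r=0$ and $\gamma=0$ at $\Sigma_0$. Along a sequence in $M$ that tends to $\Sigma_0$, we have $h\kappa m=\gamma r\to0$. Replace $\gamma$ by a fixed $t\ne0$ close to zero, and $r$ by $h\kappa m/t$. The modified points eventually lie in $M$, and their limit differs from $\Sigma_0$ only in having $\gamma=t$. This contradicts~\eqref{eq:twosided}. So the local form applies at $\Sigma_0$. Some $z_e$ is small, since otherwise $\Sigma_0\in M$.

On $Y$, each coordinate of $(z,\rho)$ is a Laurent monomial $z^\alpha$. View its exponent $\alpha$ as a linear form on the lattice of integer vectors $\nu=(\nu_e)$, and call the form small if the coordinate is small. Let $L$ be the sublattice on which all the other forms are zero. Let $\mathcal C$ be the open cone, in the real span of $L$, on which all small forms are positive. It lies in the nonnegative orthant.

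Points with all $z_e\ne0$ are dense in $Y$. Curve selection gives an arc of such points, $z_e(t)=\zeta_et^{\nu_e}(1+o(1))$ with $\zeta_e\ne0$, that tends to our point as $t\downarrow0$. Hence, $\mathcal C\ne\emptyset$, and each coordinate that is not small has the value $\zeta^\alpha$. It follows that for all $\nu\in\mathcal C$ and $\nu'\in L$ the curve
\[
z_e=(-1)^{\nu'_e}\zeta_e\,t^{\nu_e},\qquad t\downarrow0,
\]
tends to our point within $Y$, and only small coordinates vary along it. Its limiting direction is supported on the small forms with the least value at $\nu$. Identify forms that agree on $L$, and call a form \emph{even} if it takes only even values on $L$. If a single form is least at $\nu$ and is not even, then a suitable $\nu'$ reverses the direction. By~\eqref{eq:twosided},
\begin{equation}\label{eq:even}
\text{a small form that is uniquely least at some $\nu\in\mathcal C$ is even.}
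\end{equation}

We claim that at most one small form is even. Partition the edges $e$ with small $z_e$ into \emph{classes}, generated by joining $e$ and $e'$ whenever $z_e/z_{e'}$ is a coordinate $\rho_j$ of an active tie and is not small. Let $L_0$ be the lattice of vectors that are constant on each class and zero on all other edges. Its coordinates are the values $\nu_A$ on the classes $A$. The main probe, if active, contributes one of the two forms $\pm\mu$, where
\[
\mu=\nu_{12}+\nu_{23}-\nu_{34}-\nu_{45}-\nu_{56}.
\]
On $L_0$, the other small forms are all the $\nu_A$ and some differences $\nu_A-\nu_{A'}$. A difference and its negative cannot both occur, because $\mathcal C\ne\emptyset$. These forms are therefore nonzero and distinct modulo $2$. If $L=L_0$, then none of them is even, and the claim follows. Otherwise, $\pm\mu$ is not small and $L=L_0\cap\ker\mu$. Let $\mu_0$ be the primitive form on $L_0$ proportional to $\mu$. A form is even on $L$ exactly when it is congruent to $0$ or $\mu_0$ modulo $2$, and the claim follows again.

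For $\nu$ in a dense subset of $\mathcal C$, the least small form is unique. By~\eqref{eq:even} and the claim, one and the same form is thus least throughout $\mathcal C$. It then vanishes on the whole boundary of $\mathcal C$. A closed pointed cone of dimension at least two is the convex hull of its boundary, so $L$ has rank one. Let $\nu\in\mathcal C$ generate $L$. By~\eqref{eq:even}, no small form has the value $1$ at $\nu$.

This rules out a single class. There are thus two classes $A,A'$, and $L=L_0\cap\ker\mu$. Since $\nu$ is positive on both, we may label them so that $\mu=k\nu_A-k'\nu_{A'}$ with $1\le k\le2$ and $1\le k'\le3$. Then $(\nu_A,\nu_{A'})=(k',k)/\gcd(k,k')$, and only $(k,k')=(2,3)$ avoids the value $1$. Hence, $A\supseteq\{12,23\}$ and $A'\supseteq\{34,45,56\}$. Moreover, $\nu_A-\nu_{A'}=1$, so no coordinate of an active tie is a ratio between the two classes. If the pivot of an active tie is small, then all its edges are small, and they must lie in the class of the pivot. By the definition of the classes, $A$ and $A'$ are linked.
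\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bap}]
Given an undirected graph $\Gamma$ and distinct nodes $s,t,s',t'$, it is NP-complete to decide whether there are an $s$--$t$ path and an $s'$--$t'$ path that are disjoint and have no edge between them \citep{fellows,bienstock}. We may assume that $\Gamma$ has no isolated nodes. As the base, take the disjoint union of $\Gamma$ and the path on $1,\dots,6$, together with the edges $s1$, $t2$, $s'4$ and $t'5$. For each node of $\Gamma$, let the base edges at that node form a tie. Add the four ties
\[
\{s1,12\},\qquad\{t2,23\},\qquad\{s'4,34\},\qquad\{t'5,45,56\}.
\]
The intersection graph of the ties is $\Gamma$ with a pendant node at each of $s,t,s',t'$. Each of the edges $12,23,34,45,56$ lies in exactly one tie. Hence, the linked sets of Theorem~\ref{thm:ties} exist if and only if the two paths do. By Theorem~\ref{thm:ridge}, this is the case if and only if $\mat(\G)=\infty$.
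\end{proof}

\section{Connections to classical models}\label{sec:classical}

Although the ridge criterion is hard to decide in general, it is easy to apply to several familiar classes. Part~(a) of the next result covers ancestral graphs, and it is implicit in the convergence analysis of \citet[Theorem~4.3]{der}. Part~(b) allows feedback loops.

\begin{proposition}\label{prop:positive}
\begin{enumerate}
\item[(a)] If the parametrization~\eqref{eq:cov} is injective, then $\mat(\G)=\mlt(\G)$.
\item[(b)] Let $\G$ be a digraph without cycles of length two. If no edge on a directed cycle has endpoints with a common child, then $\mat(\G)\le b(\G)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The graph is acyclic \citep{dfs}, so it suffices to show that $M=\Mbar$. Number the nodes topologically, and take a sequence in $M$ with positive definite limit $\Sigma$. Suppose that the parameters of the first $i$ nodes converge. The covariances between $X_{i+1}$ and its predecessors are a linear function of the parameters of the edges between $i+1$ and these nodes, and the coefficients of this function converge. The limiting linear map is injective. Indeed, a nonzero vector in its kernel would give a second preimage of the block-diagonal matrix with blocks $(\sigma_{jk})_{j,k\le i}$ and $I$. So the parameters of the first $i+1$ nodes converge. By induction, $\Sigma\in M$.

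(b) Write $K=AA^T$ with $A=(I-\Lambda)\Omega^{-1/2}$. Since $|A|^2$ is the trace of $K$, the set $\Mbar$ corresponds to the invertible matrices $A$ supported on $D$ and the diagonal. Those with nonzero diagonal entries give $M$. Suppose there is a missing ridge. We may assume that the zero pattern of $K$ is constant on it. At its base point, $a_{vv}=0$ for some $v$. A nonzero term of $\det A$ provides an edge $u\to v$ on a directed cycle with $a_{uv}\ne0$. By assumption, $K_{uv}=a_{uv}a_{vv}$ identically in $A$. This entry vanishes on the ridge, but varying $a_{vv}$ changes it to first order in both directions. This contradicts Lemma~\ref{lem:basic}(c).
\end{proof}

The graph on $100$ nodes in the numerical experiment of \citet{dfkp} satisfies (b) with $b(\G)=10$. Its MLE thus exists a.s.\ at the sample sizes $15$, $20$ and $25$ used there. Some condition on the cycles is needed, however.

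\begin{example}\label{ex:heywood}
Take the digraph with edges $i\to4$ and $4\to i$ for $i=1,2,3$. In the notation above, $K_{ij}=a_{i4}a_{j4}$ and $K_{ii}=a_{ii}^2+a_{i4}^2$ for distinct $i,j\le3$. The last row of $A$ is unrestricted, so $\Mbar$ constrains only this $3\times3$ block. Consider a positive definite $K$ whose block is the matrix of ones plus $\mathrm{diag}(0,1,1)$. Near it, $\Mbar$ is given by $g\ge0$, where
\[
g=K_{11}-K_{12}K_{13}/K_{23}=a_{11}^2.
\]
As $g>0$ on $M$, there is a missing ridge, and $\mat(\G)=\infty$. This is the Heywood case of factor analysis \citep{heywood}, occurring in the inverse covariance matrix.
\end{example}

A classical simultaneous equations system has exogenous variables that are uncorrelated with all errors, and endogenous variables whose error covariance matrix is unrestricted. Its MLE is the full information maximum likelihood estimator of \citet{krl}. Apart from the marginal distribution of the exogenous variables, the model constrains only the reduced form, that is, the coefficients in the regression of the endogenous on the exogenous variables. The usual rank condition for identification does not ensure that the estimator exists.

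\begin{example}\label{ex:fiml}
Take seven independent exogenous variables, indexed by $0,\dots,6$, and let $e_0,\dots,e_6$ be the corresponding unit vectors. Four endogenous variables $U_0,\dots,U_3$ have only exogenous parents, with coefficient vectors
\[
\pi_0=c_0e_0+xe_5+ye_6,\qquad\pi_i=c_ie_0+a_ie_i+b_ie_{i+1}\quad(i=1,2,3).
\]
There are six further endogenous variables. Each has as parents some of the $U_i$ and all exogenous variables outside a set $J$:
\begin{center}
\begin{tabular}{lll}
endogenous parents&excluded set $J$&\\\hline
$U_0,U_i$&$\{0,i,6\}$&$i=1,2,3$\\
$U_0,U_i$&$\{0,i+1,5\}$&$i=2,3$\\
$U_1,U_2,U_3$&$\{1,2,3,4\}$&
\end{tabular}
\end{center}
For each of the six, let $w\in\R^J$ be its vector of reduced form coefficients on $J$. The constraint is that $w$ lies in the span of the restrictions to $J$ of its parents' vectors $\pi_i$. These restrictions are linearly independent when all the displayed coefficients are nonzero, so the rank condition holds generically.

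Consider a point with all $c_i=1$, $b_1=1$ and $x=y=a_1=a_2=a_3=b_2=b_3=0$. Take $w=(0,1,-1)$ in the first five equations and $w=(1,0,0,1)$ in the last. Each constraint makes a determinant vanish on $\Mbar$. Near our point, the first five determinants give
\[
a_i=\frac{c_iw_i}{w_0y-c_0w_6}\,y\quad(i=1,2,3),\qquad b_i=\frac{c_iw_{i+1}}{w_0x-c_0w_5}\,x\quad(i=2,3),
\]
each with its own vector $w$. These equations define a submanifold, and all five fractions are close to $1$. The last determinant gives
\[
b_2b_3(w_1b_1-w_2a_1)=a_1a_2(w_4a_3-w_3b_3).
\]
On the submanifold this reads $x^2=y^2(\alpha y+\beta x)$, with smooth functions $\alpha$ near $1$ and $\beta$ near $0$. Equivalently, $(x-\beta y^2/2)^2=y^3(\alpha+\beta^2y/4)$, so nearby solutions satisfy $|x|\le y$. For each small $y>0$, the intermediate value theorem gives a solution with $0<x<y$. It lies in $M$ because the spanning vectors are then independent. Hence, $Z=\{x=y=0\}$ is contained in $\Mbar$, and it is a ridge with $g=2y$. On $Z$, the spans in the first five equations are those of $e_0$ and do not contain $w$. The ridge is missing, and by Theorem~\ref{thm:ridge}(b) the estimator fails to exist with positive probability at every sample size.
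\end{example}

\section{Discussion}\label{sec:discussion}

For an acyclic path diagram, the attainment threshold is either the number found by \citet{dfkp} or infinite. Observations beyond the maximum likelihood threshold never restore almost sure existence. They do make failure unlikely at any fixed covariance matrix near which the model is closed, but by Theorem~\ref{thm:ridge}(b) this convergence is not uniform over the model. Theorems~\ref{thm:main} and~\ref{thm:bap} show that telling the two cases apart is intractable under standard assumptions of complexity theory. Efficient graphical conditions, such as those in Proposition~\ref{prop:positive}, will therefore be incomplete or confined to special classes.

Three questions are not settled here. For cyclic graphs without a missing ridge, we have shown only that $\mlt(\G)\le\mat(\G)\le b(\G)$, and we do not know whether the first inequality can be strict. For bow-free acyclic graphs, the decision problem is coNP-hard and lies in $\AER$, but its exact complexity is open. Finally, Example~\ref{ex:heywood} uses cycles of length two, and we do not know whether a digraph without such cycles can have a missing ridge.

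\begin{thebibliography}{99}\small

\bibitem[Ahmadi and Zhang(2020)]{az}
Ahmadi, A.~A. and Zhang, J. (2020). On the complexity of testing attainment of the optimal value in nonlinear optimization. \emph{Math. Program.} \textbf{184}.

\bibitem[Basu et~al.(2006)]{bpr}
Basu, S., Pollack, R. and Roy, M.-F. (2006). \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer.

\bibitem[Bienstock(1991)]{bienstock}
Bienstock, D. (1991). On the complexity of testing for odd holes and induced odd paths. \emph{Discrete Math.} \textbf{90}.

\bibitem[Bochnak et~al.(1998)]{bcr}
Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Brito and Pearl(2002)]{bp}
Brito, C. and Pearl, J. (2002). A new identification condition for recursive models with correlated errors. \emph{Struct. Equ. Model.} \textbf{9}.

\bibitem[de~Silva and Lim(2008)]{dsl}
de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.} \textbf{30}.

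\bibitem[Drton et~al.(2009)]{der}
Drton, M., Eichler, M. and Richardson, T.~S. (2009). Computing maximum likelihood estimates in recursive linear models with correlated errors. \emph{J. Mach. Learn. Res.} \textbf{10}. Numbering as in arXiv:math/0601631.

\bibitem[Drton et~al.(2019)]{dfkp}
Drton, M., Fox, C., K\"aufl, A. and Pouliot, G. (2019). The maximum likelihood threshold of a path diagram. \emph{Ann. Statist.} \textbf{47}. arXiv:1805.05485.

\bibitem[Drton et~al.(2011)]{dfs}
Drton, M., Foygel, R. and Sullivant, S. (2011). Global identifiability of linear structural equation models. \emph{Ann. Statist.} \textbf{39}.

\bibitem[Drusvyatskiy et~al.(2016)]{dil}
Drusvyatskiy, D., Ioffe, A.~D. and Lewis, A.~S. (2016). Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} \textbf{26}.

\bibitem[Fellows(1989)]{fellows}
Fellows, M.~R. (1989). The Robertson--Seymour theorems: a survey of applications. \emph{Contemp. Math.} \textbf{89}.

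\bibitem[Heywood(1931)]{heywood}
Heywood, H.~B. (1931). On finite sequences of real numbers. \emph{Proc. Roy. Soc. London Ser. A} \textbf{134}.

\bibitem[Koiran(1999)]{koiran}
Koiran, P. (1999). The real dimension problem is $\mathrm{NP}_{\R}$-complete. \emph{J. Complexity} \textbf{15}.

\bibitem[Koopmans et~al.(1950)]{krl}
Koopmans, T.~C., Rubin, H. and Leipnik, R.~B. (1950). Measuring the equation systems of dynamic economics. In \emph{Statistical Inference in Dynamic Economic Models}. Wiley.

\bibitem[Qi et~al.(2020)]{qml}
Qi, Y., Micha{\l}ek, M. and Lim, L.-H. (2020). Complex best $r$-term approximations almost always exist in finite dimensions. \emph{Appl. Comput. Harmon. Anal.} \textbf{49}.

\bibitem[Schaefer and \v{S}tefankovi\v{c}(2024)]{ss}
Schaefer, M. and \v{S}tefankovi\v{c}, D. (2024). Beyond the existential theory of the reals. \emph{Theory Comput. Syst.} \textbf{68}. Numbering as in arXiv:2210.00571.

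\bibitem[van Ommen and Mooij(2017)]{vom}
van Ommen, T. and Mooij, J.~M. (2017). Algebraic equivalence of linear structural equation models. In \emph{Proc. 33rd Conference on Uncertainty in Artificial Intelligence}. arXiv:1807.03527.

\bibitem[Wright(1921)]{wright}
Wright, S. (1921). Correlation and causation. \emph{J. Agricultural Research} \textbf{20}.

\end{thebibliography}

\end{document}
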